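# Annealing schedules that make the Euler scheme on a torus ergodic for every smooth energy

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Euler scheme for the Langevin dynamics on a flat torus, with noise amplitude $\sigma_n\to0$ and time step $\delta_n\to0$, $\sum\delta_n=\infty$. We assume neither monotonicity nor any relation between the two sequences. We prove that the scheme forgets its initial state in total variation for every smooth energy if and only if an explicit family of integrals diverges. The same condition suffices for every Lipschitz drift, and the integrals bound the rate of forgetting. As a consequence we find the optimal series test of the type proposed by Descombes and Zhizhina. It improves their test in dimension at most three. From dimension four on, their test is not valid for all smooth energies.

## 1 Introduction. Ergodicity under double annealing.

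Stochastic algorithms of image restoration are meant to produce a result that does not depend on the starting image. For the Langevin dynamics in discrete time, this property is governed by the noise amplitudes $\sigma_n$ and the time steps $\delta_n$. The energy changes with the data, so it is natural to ask which schedules work for all energies at once.

Descombes and Zhizhina [1] studied double annealing, in which both sequences tend to zero, for $m$ spins on a circle of length $2s$. Their Theorem 3 asserts ergodicity under the condition

$$\sum_n \frac1{\sqrt{v_n}}\exp\Big(-\frac{s^2}{2v_n}\Big)=\infty,\qquad v_n=\sigma_n^2\delta_n. \tag{1}$$

This condition does not involve the energy and allows irregular schedules. However, it takes no account of the noise accumulated over many steps. For instance, it fails whenever $\delta_n$ decays like a power of $n$.

The classical theory of annealing treats a fixed energy and a regular schedule. Hajek [2] found the exact condition for convergence to the global minima for finite chains with nonincreasing temperature. Holley, Kusuoka and Stroock [3] found the critical constant of logarithmic cooling for diffusions. For Euler schemes in Euclidean space, convergence goes back to Gelfand and Mitter [4]. Write $t_n=\delta_1+\dots+\delta_n$. Tang and Zhou [5] treat $\sigma_n^2\sim C/\log t_n$ above the critical constant, with steps satisfying $\delta_{n+1}t_n\to0$. Bras and Pagès [6] obtain total variation bounds for logarithmic cooling with a large constant and decreasing square summable steps. Exact tests without monotonicity of the noise are known for a different question, the almost sure stability of a globally attracting equilibrium [7].

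Here we replace (1) by a necessary and sufficient condition for ergodicity with every smooth energy, valid for all double annealing schedules. In (1), the variance of one step is replaced by an exponentially weighted sum of the past and future variances, the series by an integral, and $s^2/2$ by $ms^2/8$. Like Theorem 3 of [1], our result concerns loss of memory, and not convergence to the global minima.

Section 2 describes the model and states the theorems. Auxiliary estimates are collected in section 3. We prove sufficiency in section 4 and necessity in section 5. In section 6 we consider special schedules and return to (1).

## 2 The model and the ergodicity criterion

The configuration space is $\Omega=(\mathbb R/2s\mathbb Z)^m$ with the Euclidean distance $d$. Upper indices denote sites. When convenient, we lift functions and trajectories to $\mathbb R^m$. A *schedule* is a pair of positive sequences $\sigma_n\to0$, $\delta_n\to0$ with $t_n\to\infty$. The last assumption excludes only the trivial case in which a chain started late hardly moves.

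Let $a:\Omega\to\mathbb R^m$ be a drift with Lipschitz constant $L$. An energy $H$ corresponds to $a=-\nabla H$. The Euler scheme is the Markov chain

$$Y_n=\phi_n(Y_{n-1})+\zeta_n,\qquad \phi_n(x)=x+\delta_na(x), \tag{2}$$

where the $\zeta_n$ are independent with laws $\mathcal N(0,v_n\mathrm{Id})$. Let $P_{p,q}$ be its transition function from step $p$ to step $q$. The *overlap* of two probability measures is one minus their total variation distance. We put

$$\alpha_{p,q}(x,y)=1-\sup_U|P_{p,q}(x,U)-P_{p,q}(y,U)|,\qquad \alpha_{p,q}=\inf_{x,y}\alpha_{p,q}(x,y).$$

The chain is *ergodic* if $\alpha_{p,q}\to1$ as $q\to\infty$, for every $p$. This implies the ergodicity of one-site distributions considered in [1].

For $\lambda>0$ define

$$V_\lambda(t)=\sum_n v_ne^{-\lambda|t-t_n|},\qquad I(\lambda)=\int_{\mathbb R}\frac1{\sqrt{V_\lambda(t)}}\exp\Big(-\frac{ms^2}{8V_\lambda(t)}\Big)dt.$$

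We write $V^{p,q}_\lambda$ and $I_{p,q}(\lambda)$ when the sum is restricted to $p<n\le q$. Since $\sigma_n\to0$, we have $V_\lambda(t)\to0$ as $t\to\infty$, and $\sup_tV_\lambda^{p,\infty}(t)\to0$ as $p\to\infty$.

**Theorem 1.** *For any schedule the following statements are equivalent:*

1) *the chain* (2) *is ergodic for every Lipschitz drift;*

2) *it is ergodic for every energy $H\in C^\infty(\Omega)$;*

3) *$I(\lambda)=\infty$ for every $\lambda>0$.*

Theorem 1 follows from a more precise result, in which $\lambda$ is comparable to the Lipschitz constant.

**Theorem 2.** *There exist $c=c(m)>0$ and $H_0\in C^\infty(\Omega)$, with Hessian bounded in terms of $m$ only, such that the following holds for every schedule and every $\lambda>0$.*

a) *If $L\le c\lambda$, then for all sufficiently large $p$ and all $q>p$*

$$1-\alpha_{p,q}\le\exp\{-cs\lambda\, I_{p,q}(\lambda)\}. \tag{3}$$

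*If in addition $I(\lambda)=\infty$, the chain is ergodic.*

b) *If $I(\lambda)<\infty$, the chain with energy $\lambda H_0$ is not ergodic, even at a single site. Namely, for $U_i=\{x:|x^i|\le s/3\}$ and all sufficiently large $p$,*

$$\liminf_{q\to\infty}\big[P_{p,q}(0,U_i)-P_{p,q}((s,\dots,s),U_i)\big]\ge\tfrac12,\qquad i=1,\dots,m.$$

## 3 Auxiliary estimates

Rescaling space, we assume in all proofs that $s=1$. Positive constants $c,C,b_0$ depend only on $m$, and $b_0$ is small. Put

$$D=\tfrac12\sqrt m,\qquad F(b)=b^{-1/2}e^{-D^2/(2b)},\qquad G(b)=bF(b).$$

Then $\Omega$ has diameter $2D$, and $I(\lambda)=\int F(V_\lambda)dt$. The functions $F$ and $G$ increase on $(0,b_0]$. Differentiation shows that for $b\le b_0$ and $0\le\gamma<1$

$$F((1-\gamma)b)\le F(b)e^{-c\gamma/b},\qquad F(b-4b^2)\ge cF(b),\qquad \int_0^bF(x)\frac{dx}x\le CG(b). \tag{4}$$

We denote by $\bar\Phi$ the tail of the standard normal law. For $z\ge0$ it is comparable to $e^{-z^2/2}/(1+z)$.

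Let $\eta_j$ be finitely many independent centered real Gaussian variables of total variance at most $w$. Summation by parts and Lévy's inequality give

$$\mathrm P\Big(\sup\Big|\sum_{p<j\le q}c_j\eta_j\Big|>y\Big)\le4e^{-y^2/(8w)}, \tag{5}$$

where the supremum is over all $p<q$ and all weights $0\le c_{p+1}\le\dots\le c_q\le1$.

The next lemma says that $V_2$ can approach an upper bound for $V_1$ only on a short time interval. It is used in both parts of theorem 2.

**Lemma 1.** *Let $V_1,V_2$ be formed from the same set of steps. Let $V_1\le b\le b_0$ on a nonempty compact set $E\subset\mathbb R$ of diameter at most $\frac12\log(1/b)$. Then for some $t_*\in E$*

$$V_2(t)\le b\big(1-c\min\{|t-t_*|,\sqrt b\}\big),\qquad t\in E, \tag{6}$$

*and $\int_EF(V_2)dt\le CG(b)$.*

*Proof.* Let $t_*$ maximize $V_2$ on $E$, and put $h=|t-t_*|$. For a given $j$, let $x\ge y$ be the two numbers $e^{-|t-t_j|}$ and $e^{-|t_*-t_j|}$. Then $e^{-h}x\le y\le e^{-h/2}$, so

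$$x^2+y^2\le x+y-y(1-y)\le(1-\gamma)(x+y),\qquad \gamma=\tfrac12e^{-h}(1-e^{-h/2}).$$

Multiplying by $v_j$ and summing, we get $2V_2(t)\le V_2(t)+V_2(t_*)\le2b(1-\gamma)$. This gives (6). By (4), the integral is at most $CF(b)\big(b+e^{-c/\sqrt b}\log(1/b)\big)\le CG(b)$. ∎

## 4 Ergodicity of the Euler approximation

The proof of theorem 2a) rests on Dobrushin's inequality [8]

$$1-\alpha_{p,q}\le(1-\alpha_{p,r})(1-\alpha_{r,q}),\qquad p\le r\le q. \tag{7}$$

We also use the concavity of the overlap: if two copies $X,X'$ started from $x,y$ at step $p$ are coupled in any way, then $\alpha_{p,q}(x,y)\ge\mathrm E\,\alpha_{r,q}(X_r,X'_r)$. Rescaling time and the drift, with the $v_n$ unchanged, we take $\lambda=2$ in this section.

### 4.1 Shifting the noise

The following bound is known from reflection coupling, see Durmus and Moulines [9] and also [10]. For completeness we prove it by coupling with a change of measure, a method due to [11].

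**Lemma 2.** *Suppose that two copies of the chain are at $x$ and $y$ just before $\zeta_n$ is added. Then their laws at step $q\ge n$ have overlap at least*

$$2\bar\Phi\Big(\frac{d(x,y)}{2\sqrt W}\Big),\qquad W=\sum_{j=n}^qv_je^{-2L(t_j-t_n)}.$$

*Proof.* Choose lifts with $|x-y|=d(x,y)=r$. Put $\kappa_j=e^{-L(t_j-t_n)}$ and $\beta_j=rv_j\kappa_j/W$. Drive $X$ by $\zeta_j$ and $X'$ by $\zeta_j+\gamma_j$. Here $\gamma_j$ is the vector from the second copy to the first just before $\zeta_j$ is added, truncated to length $\beta_j$.

At step $j$ the quantity $\kappa_j|X_j-X'_j|$ either vanishes or decreases by at least $\kappa_j\beta_j$. Since $\sum\kappa_j\beta_j=r$, we get $X_q=X'_q$.

The shifts are predictable, and $\sum|\gamma_j|^2/v_j\le\mu^2$, where $\mu=r/\sqrt W$. With an independent standard normal variable $\xi$, put

$$Z=\sum\gamma_j\cdot\zeta_j/v_j+\Big(\mu^2-\sum|\gamma_j|^2/v_j\Big)^{1/2}\xi.$$

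The summands are conditionally centered Gaussian, and their conditional variances add up to $\mu^2$. Hence $Z$ has law $\mathcal N(0,\mu^2)$. Under the density $e^{-Z-\mu^2/2}$, the process $X'$ is the chain started from $y$. The overlap is therefore at least $\mathrm E\min(1,e^{-Z-\mu^2/2})=2\bar\Phi(\mu/2)$. ∎

### 4.2 The ergodic coefficient of a block

Lemma 2 uses only the noise from time $t_n$ on. For the exact criterion the earlier noise must be used too, without loss in the exponent or in the prefactor.

**Lemma 3.** *There is $L_0=L_0(m)>0$ with the following property. If $L\le L_0$, $\delta_j\le1$ for $p<j\le q$, and $b=\max_tV_1^{p,q}(t)\le b_0$, then $\alpha_{p,q}\ge cG(b)$.*

*Proof.* Let $A=A(m)$ be a large constant, to be fixed below, and put $L_0=\big(16(A+1)\sqrt{me^A}\big)^{-1}$.

The function $V_1^{p,q}$ is convex between the points $t_j$, so it attains its maximum at some $t_n$, $p<n\le q$. Put $\tau_j=t_n-t_j$ and $w_j=e^{-|\tau_j|}$. We distinguish three groups of steps in $(p,q]$:

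- the future, $n\le j\le q$;
- the near past, $0<\tau_j\le A$, which we write as $r<j<n$;
- the far past, $A<\tau_j\le\log(1/b)$, which we write as $p'<j\le r$.

The last two groups may be empty. Let $b^+,b^0,b^-$ be the sums of $v_jw_j$ over the three groups, and $B=b^++b^0+b^-$.

The left derivative of $V_1^{p,q}$ at $t_n$ is nonnegative, whence $b^+\ge b/2\ge b^0$. The steps in any time interval of length one have total variance at most $2b$, whence $b-4b^2\le B\le b$. By (4) and (7), it is enough to prove $\alpha_{p',q}\ge c\sqrt b\,e^{-D^2/(2B)}$.

*The near past.* Let $\psi=\phi_n\circ\dots\circ\phi_{r+1}$, and note that $t_n-t_r\le A+1$. We claim that

$$\alpha_{r,q}(x,y)\ge c\sqrt b\,\exp\Big(-\frac{\rho^2}{2(b^0+b^+)}\Big),\qquad \rho=\tfrac12d(\psi x,\psi y). \tag{8}$$

Choose lifts with $\psi x-\psi y=2\rho\mathbf e$, $|\mathbf e|=1$. For $r<j<n$ drive the first copy by $\zeta_j$ and the second by $\zeta_j-2(\mathbf e\cdot\zeta_j)\mathbf e$. Put $\Sigma_j=\sum_{r<l\le j}\zeta_l$. By Gronwall's inequality, just before $\zeta_n$ is added the first copy differs from $\psi x+\Sigma_{n-1}$ by at most

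$$R=2L\sum_{j=r+1}^n\delta_j|\Sigma_{j-1}|.$$

The same holds for the second copy, with $\psi y$ and the reflected sum. So half the distance between the copies is at most $Z=|\rho+\mathbf e\cdot\Sigma_{n-1}|+R$, and lemma 2 gives

$$\alpha_{r,q}(x,y)\ge\mathrm E\,\bar\Phi(Z/\sqrt{b^+}).$$

Let $\theta=\rho/(b^0+b^+)$, and let $\tilde{\mathrm P}$ be the law under which $\zeta_j$ has mean $-\theta v_jw_j\mathbf e$ for $r<j<n$. Its relative entropy with respect to $\mathrm P$ is

$$\mathcal K=\tfrac12\theta^2(b^0-T),\qquad T=\sum_{r<j<n}v_jw_j(1-w_j)\le b^+.$$

Let $\|\cdot\|_2$ be the norm in $L^2(\tilde{\mathrm P})$. In the near past, $\tau_j\le(A+1)(1-w_j)$ and $w_j\ge e^{-A}$. Consequently,

$$\|R\|_2\le2L\theta\sum v_jw_j\tau_j+2L\Big(m(A+1)\sum v_j\tau_j\Big)^{1/2}\le\tfrac18(\theta T+\sqrt T).$$

Under $\tilde{\mathrm P}$, the variable $\rho+\mathbf e\cdot\Sigma_{n-1}$ has mean $\theta b^+$ and variance at most $e^Ab$. Therefore

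$$\frac{\|Z\|_2^2}{2b^+}\le\frac{\theta^2b^+}2+\theta\|R\|_2+\frac{\|R\|_2^2}{b^+}+C\le\frac{\theta^2(b^++T)}2+C.$$

In particular $\|Z\|_2\le C$. Jensen's inequality now yields

$$\log\mathrm E\,\bar\Phi(Z/\sqrt{b^+})\ge\tilde{\mathrm E}\log\bar\Phi(Z/\sqrt{b^+})-\mathcal K\ge\log\sqrt b-\tfrac12\theta^2(b^++b^0)-C,$$

which is (8).

*The far past.* Let $d_\infty$ be the maximum distance on $\Omega$. Each $\phi_j$ is a homeomorphism of $\Omega$, and

$$d_\infty(\phi_jx,\phi_jy)\ge(1-\sqrt mL\delta_j)d_\infty(x,y)\ge e^{-\delta_j/4}d_\infty(x,y).$$

The first inequality also gives $d_\infty(\psi x,\psi y)\ge\frac12d_\infty(x,y)$.

Run independent copies $X,X'$ from step $p'$ to step $r$, and condition on $X'$. Let $z_r=\psi^{-1}(\psi X'_r+\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. For all $x,y$ we have $d(x,y)^2\le m-d_\infty(x,y+\mathbf 1)$. Hence, on the event

$$\mathcal E=\{d_\infty(X_r,z_r)\ge4mb^-/B\},$$

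the pair $(X_r,X'_r)$ has $\rho\le D(1-b^-/B)$. On this event, (8) gives

$$\alpha_{r,q}(X_r,X_r')\ge c\sqrt b\,\exp\Big(-\frac{D^2}{2B}+\frac{D^2b^-}{2B^2}\Big).$$

It remains to show that

$$\mathrm P(\mathcal E)\ge\tfrac18\exp\Big(-\frac{D^2b^-}{2B^2}\Big). \tag{9}$$

Put $z_{j-1}=\phi_j^{-1}(z_j)$ and $\ell_j=d_\infty(X_j,z_j)$. At step $j$, choose a coordinate realizing $d_\infty(\phi_jX_{j-1},z_j)$. Let $\eta_j$ be that coordinate of $\zeta_j$, oriented away from $z_j$. These choices are predictable, so the $\eta_j$ are independent with laws $\mathcal N(0,v_j)$. If $|\eta_j|\le\frac12$, then

$$\ell_j\ge\min\{e^{-\delta_j/4}\ell_{j-1}+\eta_j,\ \tfrac12\}.$$

Define $U_{p'}=0$ and $U_j=e^{-\delta_j/4}U_{j-1}+\eta_j$. By induction, $\max_j|U_j|\le\frac14$ implies $\ell_r\ge U_r$. Thus $\mathcal E$ contains the event

$$\mathcal E'=\{U_r\ge4mb^-/B,\ \max_j|U_j|\le\tfrac14\}.$$

Change the law by giving $\eta_j$ the mean $\beta_j=4mv_jw_j^{3/4}/B$. The mean of $U_r$ is then at least $\sum\beta_jw_j^{1/4}=4mb^-/B$. We fix $A$ so large that

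$$\sum\beta_j\le16m\sum_{k\ge0}e^{-3(A+k)/4}\le\frac18,\qquad \mathcal K':=\sum\frac{\beta_j^2}{2v_j}\le\frac{8m^2e^{-A/2}b^-}{B^2}\le\frac{D^2b^-}{6B^2}.$$

The means of all $U_j$ then lie in $[0,\frac18]$. The far past has total variance at most $Cb\log(1/b)$. By (5), for small $b_0$ the centered process leaves $[-\frac18,\frac18]$ with probability at most $\frac16$. So $\mathcal E'$ has probability at least $\frac12-\frac16=\frac13$ under the new law. The entropy inequality gives $\frac13\log(1/\mathrm P(\mathcal E'))\le\mathcal K'+\log2$, and (9) follows. ∎

### 4.3 The choice of blocks

We now prove theorem 2a). Let $L\le L_0$. Take $p$ so large that $\delta_j\le1$ for $j>p$ and $V_1^{p,\infty}\le b_0$. Write $V=V_1^{p,q}$, and let $J(t)$ be the open interval with center $t$ and radius $2\log(1/V(t))$.

Each unit time interval carries variance at most $2b_0$. Hence the steps with $t_j\notin J(t)$ contribute at most $V(t)^2$ to $V(t)$. The remaining steps of $(p,q]$ form a nonempty block. By lemma 3 and (4), its ergodic coefficient is at least $cG(V(t))$.

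Start with $E_1=\mathbb R$. Let $T_i$ maximize $V$ on the closed set $E_i$, and put

$$b_i=V(T_i),\qquad E_{i+1}=\{t\in E_i:J(t)\cap J(T_i)=\emptyset\}.$$

The selected blocks are disjoint and nonempty, so after finitely many stages $E_i$ is empty. By (7),

$$1-\alpha_{p,q}\le\exp\Big(-c\sum_iG(b_i)\Big).$$

If $t\in E_i\setminus E_{i+1}$, then $V(t)\le b_i$ and $|t-T_i|<4\log(1/V(t))$. The part of $E_i$ with $|t-T_i|\le8\log(1/b_i)$ is covered by 32 sets to which lemma 1 applies. On the rest of $E_i\setminus E_{i+1}$ we use $V_2^{p,q}(t)\le V(t)\le e^{-|t-T_i|/4}$ and the last inequality in (4). Together these give

$$\int_{E_i\setminus E_{i+1}}F(V_2^{p,q})\,dt\le CG(b_i).$$

Summation over $i$ proves (3).

Finally, let $I(2)=\infty$. The times $t>1$ with $V_2(t)\le1/t$ make a finite contribution to $I(2)$. At all other large times $V_2^{p,\infty}\ge V_2-V_2^2$, because $V_2-V_2^{p,\infty}=O(e^{-2t})$. By (4), $I_{p,\infty}(2)=\infty$. Fatou's lemma gives $I_{p,q}(2)\to\infty$, and ergodicity follows from (3) and (7). ∎

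## 5 An energy for which ergodicity fails

In this section we prove theorem 2b), with the normalization $s=\lambda=1$. In the original variables, $H_0(x)=s^2H(x/s)$ for the function $H$ constructed below.

The energy has wells at the antipodal points $0$ and $\mathbf 1$. We will show that the chain can approach the barrier between them only near a midpoint, where the problem becomes one-dimensional. Some care is needed because a single spin may linger near the top of its own potential.

### 5.1 The energy

Let $\varepsilon>0$ be small. It depends only on $m$ and is fixed in (15) below. For real $x$, let $\|x\|$ be the distance to $2\mathbb Z$. Put

$$u(x)=m^{-1/2}\sum_i\|x^i\|,\qquad K=\{x:u(x)\le D-\varepsilon\}.$$

Then $u(x)\le d(x,0)$ and $u(\mathbf 1-x)=2D-u(x)$. Let $\mathbf e$ run over the unit vectors $m^{-1/2}(\pm1,\dots,\pm1)$, and let $x^\perp$ be the component of $x$ orthogonal to $\mathbf e$. The balls $|x-D\mathbf e|<\frac13$ are disjoint in $\Omega$, and on each of them $u(x)=\mathbf e\cdot x$.

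Choose two smooth functions on $\mathbb R$:

- $h$ is even with period 2, $h(x)=x^2$ for $|x|\le1-\varepsilon$, $h'>0$ on $(0,1)$, and $h''(1)<0$;
- $g(2D-u)=g(u)$, $g(u)=u^2$ for $u\le D-\varepsilon/2$, and $g'(u)\ge2(D-u)$ on $[D/2,D]$.

The formulas

$$H(x)=\begin{cases}\sum_ih(x^i),&u(x)<D-\varepsilon/2,\\ \sum_ih(1-x^i),&u(x)>D+\varepsilon/2,\\ g(\mathbf e\cdot x)+|x^\perp|^2,&|x-D\mathbf e|<1/3\end{cases}$$

agree on the intersections of their domains and are invariant under $x\mapsto\mathbf 1-x$. Multiply by an invariant smooth cutoff, supported in these domains and equal to one near $K$, $\mathbf 1-K$ and the balls $|x-D\mathbf e|\le\frac14$. This defines an invariant function $H\in C^\infty(\Omega)$.

If $D/2\le\mathbf e\cdot x\le D$ and $|x^\perp|\le\frac1{50}$, then $u(x)=\mathbf e\cdot x$, so $x$ lies in $K$ or in one of the latter balls. In a neighborhood of such a point

$$H(x)=g(\mathbf e\cdot x)+|x^\perp|^2. \tag{10}$$

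### 5.2 Estimates for the noise

Assume $I(1)<\infty$, and let $M_k=\max_{[k,k+1]}V_1$. The function $\log V_1$ is 1-Lipschitz. For large $k$ it follows that $V_1\ge M_k-M_k^2$ on a subinterval of $[k,k+1]$ of length $M_k$. By (4), $\sum G(M_k)<\infty$. We regularize this sequence by putting

$$\frac1{b_k}=\min_{l\ge0}\Big(\frac1{M_l}+\sqrt{|k-l|}\Big),\qquad N_k=b_k^{-3/2},\qquad k\ge1.$$

Then $M_k\le b_k\to0$ and $N_k=O(k^{3/4})$. Moreover, $G(b_k)\le\sum_lG(M_l)e^{-D^2\sqrt{|k-l|}/2}$ and $|1/b_k-1/b_l|\le\sqrt{|k-l|}$. Hence

$$\sum_kG(b_k)<\infty,\qquad \max_{|l-k|\le20N_k}|b_l/b_k-1|\to0. \tag{11}$$

Let $W_k=\{n:|t_n-k|\le10N_k\}$.

We start the chain from $0$ at a large step $n_0$. Equivalently, $Y_0=0$ and $\zeta_j=0$ for $j\le n_0$. The numbers $b_k$ are kept unchanged, and all estimates below are uniform in $n_0$. Put

$$\pi(p,q)=\prod_{p<j\le q}(1-2\delta_j),\qquad \pi_+(p,q)=\prod_{p<j\le q}(1+2\delta_j),\qquad S(p,q)=\sum_{p<j\le q}\pi(j,q)\zeta_j.$$

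For large $p$ we have $0<\pi(p,q)\le e^{-2(t_q-t_p)}$ and $\pi_+(p,q)\ge e^{t_q-t_p}$.

Call step $j$ *free* if $Y_{j-1}\in K$. At a free step $Y^i_j=f_j(Y^i_{j-1})+\zeta_j^i$, where $f_j(x)=x-\delta_jh'(x)$ is increasing for large $j$.

The intervals $(2l+\varepsilon,2l+2-\varepsilon)$, $l\in\mathbb Z$, will be called *cells*. An *excursion* of spin $i$ is an interval $(p,q]$ of free steps such that the lifted values $Y^i_j$, $p<j\le q$, lie in one cell, while $Y^i_p$ is outside that cell. After a translation and a reflection, the cell is $(\varepsilon,2-\varepsilon)$ and $Y_p^i\le\varepsilon$. In these coordinates

$$Y^i_j\le\varepsilon\pi(p+1,j)+S^i(p,j) \tag{12}$$

for $p<j\le q$, up to and including the first $j$ with $Y^i_j>1-\varepsilon$. Consequently, for every excursion,

$$|S^i(p,q')|\ge\|Y_q^i\|-2\varepsilon\quad\text{for some }q'\in(p,q]. \tag{13}$$

A *triple* in $W_k$ is $(i,p,q)$, where $i$ is a site and $p\le q$ belong to $W_k$. Triples are disjoint if the sets $\{i\}\times(p,q]$ are disjoint. Fix an integer $M\ge4(D+1)^2/\varepsilon^2$.

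Divide $[k,k+1)$ into consecutive intervals of length $b_k$, the last possibly shorter. In each interval that contains some $t_j$, *mark* the first such index. Let $j_k$ be the first index with $t_{j_k}\ge k-N_k$. We consider three events.

$\mathcal A_k$: any at most $mM$ disjoint triples in $W_k$ satisfy $\sum S^i(p,q)^2\le(D+\varepsilon)^2$.

$\mathcal B_k$: no excursion $(p,q]$ has $k\le t_{p+1}<k+1$ and $t_q\ge k+N_k$.

$\mathcal C_k$: for all $\mathbf e$, all marked $n'$ and all $q\ge n'$,

$$X(n',q):=\mathbf e\cdot S(j_k,n')+\sum_{n'<j\le q}\frac{\mathbf e\cdot\zeta_j}{\pi_+(n',j)}\le D-7\sqrt m\,b_k.$$

**Lemma 4.** *For large $k$, each of these events fails with probability at most $CG(b_k)$. Moreover, the probability that some triple in $W_k$ has $|S^i(p,q)|>\frac14$ tends to zero.*

*Proof.* Write $b=b_k$ and $N=N_k$.

*The event $\mathcal A_k$.* By (11), each $S^i(p,q)$ in $W_k$ has variance at most $V_1(t_q)\le(1+o(1))b$, and the total variance of the steps in $W_k$ is at most $CNb$. Form a grid, starting from the first index of $W_k$. Add an index whenever the variance accumulated since the previous grid point exceeds $b^2$. The grid has at most $b^{-3}$ points.

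Let $\hat n$ be the last grid point not exceeding $n$. By (5), all $|S^i(\hat n,n)|$ are at most $b^{1/4}$, except with probability $Cb^{-3}e^{-cb^{-3/2}}$. In that case

$$|S^i(p,q)|\le|S^i(\hat p,\hat q)|+2b^{1/4}.$$

Passing to the grid preserves disjointness, and disjoint triples give independent Gaussian variables. The number of collections of at most $mM$ grid triples is polynomial in $1/b$. Thus, for fixed $0<\rho'<\rho$ and large $k$, the chi-square tail bound gives

$$\mathrm P\Big(\text{some such collection in }W_k\text{ has }\sum S^i(p,q)^2>\rho^2\Big)\le e^{-\rho'^2/(2b)}.$$

This proves the assertion on $\mathcal A_k$, and also the last assertion of the lemma.

*The event $\mathcal B_k$.* Fix $i$. Let $r_0$ and $r_1$ be the last indices with times less than $k$ and $k+2$ respectively. Let $r_2$ be the first index with time at least $k+N$. Let $w$ be the total variance of $\zeta^i_j$ over $r_0<j\le r_1$.

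Suppose that $w<b^2$. By (5), all $|S^i(p,j)|$ with $r_0\le p\le j\le r_1$ are at most $\varepsilon/2$, except with probability $4e^{-c/b^2}$. For an excursion violating $\mathcal B_k$, inequality (12) would then give $Y^i_{r_1}\le\varepsilon/e+\varepsilon/2<\varepsilon$, which is impossible.

Suppose now that $w\ge b^2$. Let $\chi(x)$ be the probability that the one-dimensional chain $x_j=f_j(x_{j-1})+\zeta_j^i$, started from $x_{r_1}=x$, stays in one cell up to step $r_2$. By the properties of $h$, there is $\kappa>0$ such that

$$|f_j(1+z)-1|\ge(1+\kappa\delta_j)|z|,\qquad |z|<1-\varepsilon.$$

For a centered Gaussian variable $\xi$, the probability $\mathrm P(|y+\xi|\le1)$ is nonincreasing in $|y|$. Backward induction therefore gives, for $|z|\le1$,

$$\chi(1+z)\le\mathrm P(|\Pi z+\xi|\le1),\qquad \Pi=\prod_{r_1<j\le r_2}(1+\kappa\delta_j),$$

where $\xi$ is a centered Gaussian variable whose law does not depend on $z$. Hence $\int_0^2\chi\le2/\Pi\le Ce^{-cN}$.

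Put $\Psi(y)=\int P_{r_0,r_1}(y,dx)\chi(x^i)$. The probability that spin $i$ violates $\mathcal B_k$ is at most $\max\Psi$. The Jacobian of $\phi_j$ is at least $(1-L\delta_j)^m$, and the noise preserves Lebesgue measure. So $\int_\Omega\Psi\le Ce^{-cN}$. By lemma 2, $\Psi$ has Lipschitz constant at most $C/\sqrt w\le C/b$, so that $\int_\Omega\Psi\ge cb^m(\max\Psi)^{m+1}$. Since $N=b^{-3/2}$, we obtain $\max\Psi\le Cb^{-1}e^{-cN}\le G(b)$.

*The event $\mathcal C_k$.* The variance of $X(n',q)$ is at most $V_2(t_{n'})$. Apply Lévy's inequality in $q$, and (6) with $E=[k,k+1]$. For given $\mathbf e$ and $n'$, the probability of a violation is at most

$$2\bar\Phi\Big(\frac{D-7\sqrt m\,b}{\sqrt{V_2(t_{n'})}}\Big)\le CG(b)\big(e^{-c|t_{n'}-t_*|/b}+e^{-c/\sqrt b}\big).$$

The sum over the marked indices is at most $CG(b)$. ∎

### 5.3 The trajectories

Let $\mathcal G$ be the intersection of $\mathcal A_k,\mathcal B_k,\mathcal C_k$ over all $k\ge\lfloor t_{n_0}\rfloor$. By (11) and lemma 4, $\mathrm P(\mathcal G)\ge\frac34$ for large $n_0$. We now argue deterministically on $\mathcal G$.

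First we note that

$$\text{every excursion }(p,j]\text{ with }k-N_k\le t_j<k+1\text{ has }t_p\ge k-4N_k. \tag{14}$$

Indeed, for $l=\lfloor t_{p+1}\rfloor$ the event $\mathcal B_l$ gives $t_j<l+N_l$. Comparing both $N_l$ and $N_k$ with $N_{\lfloor t_j\rfloor}$ by (11), we get $N_l\le2N_k$, and (14) follows.

We construct a sequence of *returns* $r$, at which $d(Y_r,0)\le\varepsilon$. The first return is $r=0$. Given a return $r$, let $n>r$ be the first index with $Y_n\notin K$. If there is none, the construction stops. Otherwise put $k=\lfloor t_n\rfloor$ and $b=b_k$. Our induction hypothesis is $t_r\le k-N_k$, which holds for $r=0$.

*Step 1: the exit point.* If $\|Y^i_n\|>\varepsilon$, then spin $i$ has an excursion $(p_i,n]$ with $p_i\ge r$. By (13) and (14), there are triples $(i,p_i,q_i)$ in $W_k$ with $q_i\le n$ and

$$|S^i(p_i,q_i)|\ge\|Y^i_n\|-2\varepsilon.$$

For the other spins we take $p_i=q_i=n$. The event $\mathcal A_k$ gives $d(Y_n,0)\le D+(1+2\sqrt m)\varepsilon$.

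Choose the lift $Y_n\in[-1,1]^m$ and a vector $\mathbf e$ with $\mathbf e\cdot Y_n=u(Y_n)>D-\varepsilon$. Then $|Y_n-D\mathbf e|^2=O(\varepsilon)$. Hence $|S^i(p_i,q_i)|\ge\frac12-O(\sqrt\varepsilon)$ for every $i$, with constants independent of $\varepsilon$.

Since $D^2=m/4$, these $m$ triples exhaust the bound in $\mathcal A_k$ up to $O(\sqrt\varepsilon)$. Apply $\mathcal A_k$ again, first replacing the $i$-th triple by any other at site $i$, and then instead adding a triple that starts at or after $n$. We fix $\varepsilon$ so small that the resulting bounds give, for all $p\le q$ in $W_k$,

$$|Y_n-D\mathbf e|\le\tfrac1{100},\qquad |S^i(p,q)|\le\tfrac23,\qquad |S(p,q)|\le\tfrac1{100}\ \text{ if }p\ge n. \tag{15}$$

*Step 2: the motion before the exit.* The steps in $(j_k,n]$ are free, because $j_k\ge r$. We claim that for $j_k\le j\le n$

$$|Y^i_j|\le\tfrac23+\varepsilon,\qquad Y_j=\pi(j_k,j)Y_{j_k}+S(j_k,j). \tag{16}$$

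Recall that $f_j$ is linear on $[-1+\varepsilon,1-\varepsilon]$. If $\|Y^i_{j_k}\|\le\varepsilon$, take the lift with $|Y^i_{j_k}|\le\varepsilon$. Then (16) for this coordinate follows from (15) by induction.

Otherwise there is an excursion $(p,j_k]$, and $p\in W_k$ by (14). In its coordinates, (12) and (15) give $0<Y^i_{j_k}\le\varepsilon+S^i(p,j_k)$. Induction then gives

$$S^i(j_k,j)\le Y^i_j\le\varepsilon+S^i(p,j),$$

and (16) again follows. In both cases $|Y^i_n|<1$, so the lift agrees with that of step 1.

*Step 3: the barrier is not crossed.* Put $u_j=\mathbf e\cdot Y_j$. Let $n'\le n$ be a marked index with $t_n-t_{n'}\le b$. By (16), $u_{n'}\le\mathbf e\cdot S(j_k,n')+b$, and for $n'<j\le n$

$$D-u_j\ge(1+2\delta_j)(D-u_{j-1})-\mathbf e\cdot\zeta_j-5\sqrt m\,\delta_j.$$

Now let $j>n$, $j\in W_k$, and suppose that $D/2<u_l<D$ for $n\le l<j$. By (10) and (15), induction shows that $Y_j^\perp=\pi(n,j)Y_n^\perp+S(n,j)^\perp$ has norm at most $\frac1{50}$. Since $g'(u)\ge2(D-u)$, the last displayed inequality then holds for $j$ without its final term.

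Iterating these inequalities and using $\mathcal C_k$, we get, for $j=n$ and for all such $j$,

$$\frac{D-u_j}{\pi_+(n',j)}\ge D-X(n',j)-b-5\sqrt m\,b\ge b.$$

Thus $D-u_j\ge be^{t_j-t_{n'}}$ up to and including the first exit from $(D/2,D)$. So this exit occurs through the lower end, at an index $\bar n$ with

$$t_{\bar n}\le k+2+\log(D/b)<k+N_k.$$

*Step 4: the next return.* By (15), $|\zeta_{\bar n}|\le\frac1{100}$, and so $0<u_{\bar n}\le D/2$. Hence $|Y_{\bar n}|\le D/2+\frac1{50}$ and $|Y^i_{\bar n}|\le\frac14+\frac1{50}$. By (15) and induction, the chain stays in $K$ until the end of $W_k$ and satisfies

$$Y_q=\pi(p,q)Y_p+S(p,q),\qquad \bar n\le p\le q,\quad q\in W_k.$$

Take $M$ disjoint intervals $(p,q]$ with times in $[k+N_k,k+2N_k]$, each of duration at least $N_k/(2M)$. By $\mathcal A_k$ and the choice of $M$, one of them has $|S(p,q)|\le\varepsilon/2$. Then $|Y_q|\le\varepsilon$, and we take $q$ as the next return.

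If there is a further exit from $K$, at a time with integer part $k'$, then $k'-k\ge9N_k$. By (11), also $k'-k\ge8N_{k'}$. Hence $t_q\le k+2N_k\le k'-N_{k'}$, and the induction hypothesis is restored.

*Conclusion.* Suppose that $\mathcal G$ occurs and $\|Y^i_j\|>\frac13$. We claim that some triple in $W_{\lfloor t_j\rfloor}$ has $|S^i(p,q)|>\frac14$. If no exit has occurred between the last return and $j$, this follows from (13) and (14). Otherwise $j$ lies between an exit and the next return. Then the triple $(i,p_i,q_i)$ of step 1 belongs to $W_{\lfloor t_j\rfloor}$, by (11) and (14).

By the last assertion of lemma 4,

$$\liminf_{j\to\infty}\mathrm P\big(\|Y^i_j\|\le\tfrac13\big)\ge\mathrm P(\mathcal G)\ge\tfrac34.$$

By the symmetry $x\mapsto\mathbf 1-x$, the same probability for the chain started from $\mathbf 1$ has upper limit at most $\frac14$. This proves theorem 2b), and with it theorem 1. ∎

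## 6 Special classes of schedules

For regular cooling the criterion takes a simple form, which does not depend on the number of sites.

**Corollary 1.** *The equivalent statements of theorem 1 hold if $\sigma_n^2\log t_n\to\infty$. If $\sigma_n$ is nonincreasing, they hold if and only if $\limsup\sigma_n^2\log t_n=\infty$.*

*Proof.* Let $\omega_n=\min\{\sigma_j^2:t_n/2\le t_j\le t_n\}$. Under either sufficient condition, $\omega_n\log t_n\to\infty$ along a subsequence. For large $n$ we have $V_\lambda\ge e^{-\lambda}\omega_n/2$ on $[t_n/2,t_n-1]$. Along the subsequence, this interval contributes at least $t_n^{1-o(1)}$ to $I(\lambda)$.

Conversely, let $\sigma_n^2\le R/\log t_n$ for large $n$. Then $V_\lambda(t)\le(2R/\lambda+o(1))/\log t$, and $I(\lambda)<\infty$ for large $\lambda$. ∎

For example, one may take $\delta_n=n^{-\theta}$, $0<\theta<1$, and $\sigma_n^2=\log\log n/\log n$ for large $n$, although (1) then fails. The corollary also covers the schedules with $\sigma_n^2\delta_n\ge R/\log n$ recommended in [1], for every $m$ and with any $R>0$.

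Next we find the best condition of the same type as (1).

**Corollary 2.** *The condition*

$$\sum_n\sqrt{v_n}\,\exp\Big(-\frac{ms^2}{8v_n}\Big)=\infty \tag{17}$$

*implies ergodicity for every Lipschitz drift. If* (17) *fails, one can insert further steps into the schedule so that the chain with energy $H_0$ is not ergodic. Hence any condition $\sum f(\sigma_n,\delta_n)=\infty$, $f\ge0$, that guarantees ergodicity for all smooth energies implies* (17).

*Proof.* Lemma 2 gives $\alpha_{n-1,n}\ge2\bar\Phi(D/\sqrt{v_n})\ge cG(v_n)$ for large $n$. The first assertion follows from (7).

Let $\sum G(v_n)<\infty$. We build the new schedule inductively. Before the $n$-th original step, insert a long sequence of steps with $\delta=1/n$ and very small $\sigma\le1/n$. The function $F$, extended by $F(0)=0$, is Lipschitz on $[0,\infty)$. So

$$|F(x+y)-F(x)-F(y)|\le C\min(x,y).$$

Choose first the duration of the inserted sequence large, and then its total variance small. In this way the $n$-th stage increases $\int F(V_1)dt$ by at most $\int F(v_ne^{-|t|})dt+2^{-n}$. By (4), these increments are summable. Fatou's lemma gives $I(1)<\infty$, and theorem 2b) applies.

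The last assertion holds because inserting steps preserves the divergence of a series with nonnegative terms. ∎

**Remark.** For $m\le3$, condition (17) is strictly weaker than (1). For $m=4$, take

$$v_n=\frac{s^2}{2\log(n\log n)},\qquad \sigma_n^2=\delta_n=\sqrt{v_n},\qquad n\ge3.$$

The terms of (1) are of order $n^{-1}(\log n)^{-1/2}$, and those of (17) are of order $n^{-1}(\log n)^{-3/2}$. Corollary 2 therefore gives a schedule satisfying (1) and a smooth energy for which even the one-site distributions are not ergodic. For $m>4$, use the same energy on four of the sites.

The argument in [1] uses no property of the drift, but it estimates the ergodic coefficient of a single spin, and a single spin is in general not a Markov chain. As a statement about all smooth energies, the test (1) is valid exactly for $m\le3$. Our example has a four-site interaction, so it does not decide the validity of (1) for the particular pair potential used in [1].

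## References

[1] *Descombes X., Zhizhina E.* Gibbs fields approaches in image processing problems.

[2] *Hajek B.* Cooling schedules for optimal annealing // Math. Oper. Res. 1988. V. 13. P. 311–329.

[3] *Holley R., Kusuoka S., Stroock D.* Asymptotics of the spectral gap with applications to the theory of simulated annealing // J. Funct. Anal. 1989. V. 83. P. 333–347.

[4] *Gelfand S.B., Mitter S.K.* Recursive stochastic algorithms for global optimization in $\mathbb R^d$ // SIAM J. Control Optim. 1991. V. 29. P. 999–1018.

[5] *Tang W., Zhou X.Y.* Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law. arXiv:2102.02339.

[6] *Bras P., Pagès G.* Convergence of Langevin-simulated annealing algorithms with multiplicative noise II: total variation. arXiv:2205.15039.

[7] *Appleby J.A.D., Cheng J., Rodkina A.* On the classification of the asymptotic behaviour of solutions of globally stable scalar differential equations with respect to state-independent stochastic perturbations. arXiv:1310.2343.

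[8] *Dobrushin R.L.* Central limit theorem for nonstationary Markov chains I // Theory Probab. Appl. 1956. V. 1. P. 65–80.

[9] *Durmus A., Moulines É.* High-dimensional Bayesian inference via the unadjusted Langevin algorithm // Bernoulli. 2019. V. 25. P. 2854–2882.

[10] *De Bortoli V., Durmus A.* Convergence of diffusions and their discretizations: from continuous to discrete processes and back. arXiv:1904.09808.

[11] *Arnaudon M., Thalmaier A., Wang F.-Y.* Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below // Bull. Sci. Math. 2006. V. 130. P. 223–233.
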